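# Approximation Guarantees for Weakly Submodular Subset Selection over Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many subset selection tasks have objectives that are monotone but not submodular. Under a size or matroid constraint, a positive submodularity ratio $\gamma$ suffices for a constant approximation guarantee. Published constant guarantees for richer constraints assume more, typically an approximate diminishing returns property, which fails even for sparse regression. We show that $\gamma$ alone suffices on every $p$-extendible system. One polynomial-time algorithm achieves the ratio $\gamma^2/(6p^2)$. A second achieves $\gamma^4/p$ up to polylogarithmic factors, which for fixed $\gamma$ nearly matches the best ratio possible for linear objectives.

## 1 Introduction

Subset selection asks for a feasible subset of $n$ items that maximizes an objective $f$. For monotone submodular $f$, the greedy algorithm has ratio $1/(p+1)$ on every $p$-system [Calinescu *et al.*, 2011]. Objectives from regression and experimental design are usually not submodular, but they often have a positive submodularity ratio $\gamma$ [Das and Kempe, 2011].

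Qian *et al.* [2018] analyzed greedy algorithms whose steps are $\mu$-approximate in expectation. They obtained $1-e^{-\mu\gamma}$ under a size constraint and $\frac{\alpha^2\mu}{p+\alpha^2\mu}$ under a $p$-system. The second bound uses a different parameter $\alpha\le\gamma$, which limits how much the marginal gain of a single item can grow. This change matters: a regression instance with two variables can have $\gamma=1/2$ and $\alpha=0$ [Thiery and Ward, 2022]. *Is the change forced by the problem, or can a guarantee of order $1/p$ be obtained from $\gamma$ alone?* We study this question for $p$-extendible systems [Mestre, 2006], the standard subclass of $p$-systems that includes matchings, set packings and intersections of $p$ matroids.

The closest earlier work concerns one matroid. There, Chen *et al.* [2018] achieved $(1+1/\gamma)^{-2}$, and Fu *et al.* [2026] improved this ratio. The ordinary greedy algorithm has a guarantee that decays with the rank [Gatmiry and Gomez-Rodriguez, 2018], and it has no constant guarantee [Ward and Feldman, 2026]; see also [Zhang *et al.*, 2026]. A different algorithm is therefore needed. We know of no published constant guarantee in terms of $\gamma$ alone beyond one matroid.

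For monotone objectives on $p$-extendible systems, we prove the following.

- If linear objectives can be optimized within a factor $\mu$ in expectation, the STATIONARY-GREEDY algorithm achieves $\frac{\gamma^2\mu}{6p}$. In particular, $\frac{\gamma^2}{6p^2}$ is always achievable (**Theorem 1**).
- An algorithm built on PRIORITY-GREEDY achieves $\Omega\big(\frac{\gamma^4}{p\log^3 n\,(\log\log n)^2}\big)$ using only value and independence queries (**Theorem 2**).

No polynomial-query algorithm beats $O(1/p)$, even for linear objectives [Feldman *et al.*, 2017]. For fixed $\gamma$, Theorem 2 therefore determines the optimal ratio up to polylogarithmic factors in $n$.

## 2 Preliminaries

Let $V$ be a ground set of $n\ge2$ items, and let $f:2^V\to\mathbb R^+$ be monotone with $f(\emptyset)=0$. We write $f_S(T)=f(S\cup T)-f(S)$ and identify $v$ with $\{v\}$. For a vector $x$, let $x(U)=\sum_{v\in U}x_v$.

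**Definition 1** (Submodularity Ratio [Das and Kempe, 2011])**.** *The function $f$ has submodularity ratio at least $\gamma\in(0,1]$ if, for all $S,T\subseteq V$,*

$$\sum\nolimits_{v\in T}f_S(v)\ge\gamma f_S(T).\tag{1}$$

By comparison, the parameter $\alpha$ requires $f_S(v)\ge\alpha f_T(v)$ for all $S\subseteq T$ and $v\notin T$.

**Definition 2** ($p$-Extendible System [Mestre, 2006])**.** *A nonempty family $\mathcal I\subseteq2^V$ that is closed under taking subsets is $p$-extendible if the following holds. Whenever $A\subseteq B\in\mathcal I$, $v\notin B$ and $A\cup v\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)\cup v\in\mathcal I$.*

Members of $\mathcal I$ are called independent. Let $S^*$ be a fixed independent set maximizing $f$, and let $OPT=f(S^*)$. Algorithms know $\gamma$ and $p$, and access $f$ and $\mathcal I$ through oracles. We may assume that all singletons are independent, so Eq. (1) gives

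$$\max_v f(v)\le OPT\le f(V)\le\frac n\gamma\max_v f(v).\tag{2}$$

An independent set $S$ *blocks* the items of $\mathrm{bl}(S)=\{v: S\cup v\notin\mathcal I\}$.

**Lemma 1.** *(a) A set $Y$ as in Definition 2 can be found in polynomial time.*

*(b) For any independent sets $\emptyset=N_0,N_1,\dots,N_r$,*

$$\Big|S^*\cap\bigcup\nolimits_t\mathrm{bl}(N_t)\Big|\le p\sum\nolimits_{t=1}^r|N_t\setminus N_{t-1}|.$$

*Proof.* (a) Greedily extend $A\cup v$ to a maximal independent subset $B'\cup v$ of $B\cup v$, where $B'\subseteq B$. Apply Definition 2 to $B'\subseteq B$. By maximality, the resulting set $Y$ is $B\setminus B'$.

(b) Pass from $N_{t-1}$ to $N_t$ by first deleting and then inserting items one at a time. Maintain a set $O\subseteq S^*$, initially $S^*$, whose union with the current set is independent. A deletion requires no change to $O$, and an insertion requires removing at most $p$ items from it. No $N_t$ blocks an item that remains in $O$ at the end. □

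For $z\ge0$, let $R(z)$ contain each item $v$ independently with probability $1-e^{-z_v}$, and let $F(z)=\mathbb E[f(R(z))]$. Then $\partial_vF(z)=\mathbb E[f_{R(z)}(v)]$. For $y\ge0$, the set $R(z+y)$ is distributed as the union of independent copies of $R(z)$ and $R(y)$. Since $R(y)$ is empty with probability $e^{-y(V)}$, monotonicity gives

$$\mathbb E[f_{S\cup R(z+y)}(v)]\ge e^{-y(V)}\,\mathbb E[f_{S\cup R(z)}(v)].\tag{3}$$

## 3 Constant Guarantees

In this section, we assume a stochastic step in the spirit of [Qian *et al.*, 2018]. Given weights $w\ge0$, it returns $M\in\mathcal I$ with

$$\mathbb E[w(M)]\ge\mu\max_{I\in\mathcal I}w(I).$$

The greedy algorithm for linear objectives provides $\mu=1/p$ [Mestre, 2006].

The first phase of Algorithm 1 is a short run of continuous greedy [Calinescu *et al.*, 2011]. The second phase merges the resulting independent sets by exchanges, as swap rounding does for matroids [Chekuri *et al.*, 2010]. Selecting an item evicts other items, and we select from the stationary distribution of this eviction process. An item that is likely to be evicted is then also likely to be selected. Blum and Mansour [2007] use a similar balancing device in online learning.

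**Algorithm 1** STATIONARY-GREEDY

**Input**: $f$, $\mathcal I$, $\gamma$ and $p$
**Output**: an independent set
**Process**:

1. Let $\eta=\gamma/(4pn)$, $z=0$ and $S=\emptyset$.
2. For $i=1,\dots,n$, apply the stochastic step to a sample estimate of $\nabla F(z)$, obtaining $M_i$. Set $z\leftarrow z+\eta\mathbf 1_{M_i}$.
3. While $U=\bigcup_iM_i$ is nonempty, perform lines 4–6.
4. For each $v\in U$ and each $i$, let $Y_i(v)=\{v\}$ if $v\in M_i$. Otherwise obtain $Y_i(v)$ from Lemma 1(a) with $A=S$ and $B=S\cup M_i$. Put $y^v=\eta\sum_i\mathbf 1_{Y_i(v)}$.
5. Compute a stationary distribution $\pi$ of the Markov chain on $U$ that moves from $v$ to $u$ with probability $y^v_u/y^v(V)$.
6. Draw $v\sim\pi$. Set $S\leftarrow S\cup v$, $z\leftarrow z-y^v$, and $M_i\leftarrow M_i\setminus Y_i(v)$ for all $i$.
7. Return $S$.

Throughout lines 3–6, each $M_i$ is disjoint from $S$, each $S\cup M_i$ is independent, and $z=\eta\sum_i\mathbf 1_{M_i}$. Also $y^v_v>0$ for $v\in U$. Thus the loop is well defined and ends within $n$ iterations.

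**Lemma 2.** *With $\mathrm{poly}(n,1/\gamma,1/\mu)$ samples per estimate, the vector $z$ after line 2 satisfies $\mathbb E[F(z)]\ge\frac{\gamma^2\mu}{6p}\cdot OPT$.*

*Proof.* Condition on the current $z$, and let $w=\nabla F(z)$. By Eq. (1) and monotonicity, $w(S^*)\ge\gamma(OPT-F(z))$. By Eq. (2), polynomially many samples give an unbiased estimate $\hat w$ with $\mathbb E\|\hat w-w\|_1\le\gamma\mu\,OPT/100$. Hence

$$\mathbb E[w(M_i)]\ge\mu\,w(S^*)-\gamma\mu\,OPT/100\ge\gamma\mu\,(0.99\,OPT-F(z)).$$

Since $\eta|M_i|\le1/4$, Eq. (3) shows that the update increases $F$ by at least $e^{-1/4}\eta\,w(M_i)$. After $n$ updates,

$$\mathbb E[F(z)]\ge0.99\,(1-e^{-a})\,OPT,\qquad a=e^{-1/4}\frac{\gamma^2\mu}{4p}<\frac15.$$

The lemma follows from $1-e^{-a}\ge0.9a$. □

**Lemma 3.** *Let $\Phi=\mathbb E[f(S\cup R(z))]$, where the expectation is over $R(z)$. From any state, one iteration of lines 4–6 does not decrease $\Phi$ in expectation.*

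*Proof.* Put $\epsilon=\gamma/4$, so that $y^v(V)\le\epsilon$ for all $v$. Let $w_u=\mathbb E[f_{S\cup R(z)}(u)]$ and $W=\pi\cdot w$. Stationarity gives $\sum_v\pi_vy^v\le\epsilon\pi$ coordinatewise. The numbers $L_v=e^\epsilon(y^v\cdot w)/\gamma$ therefore satisfy

$$\sum\nolimits_v\pi_vL_v\le e^{1/4}W/4\le W/3.\tag{4}$$

Fix $v$. Let $B=S\cup R(z-y^v)$, and let $T=R(y^v)$ be independent of $B$. Selecting $v$ changes $\Phi$ by $\mathbb E[f_B(v)]-\mathbb E[f_B(T)]$. By Eqs. (1) and (3),

$$\mathbb E[f_B(T)]\le\frac1\gamma\,\mathbb E\Big[\sum_{u\in T}f_B(u)\Big]\le\frac1\gamma\sum_uy^v_u\,\mathbb E[f_B(u)]\le L_v.\tag{5}$$

If $T=\emptyset$, then $f_{B\cup T}(v)=f_B(v)$. The opposite case has probability at most $\epsilon$, and in that case

$$f_{B\cup T}(v)\le f_B(T\cup v)\le\frac1\gamma\Big(f_B(v)+\sum_{u\in T}f_B(u)\Big).$$

Taking expectations and using Eq. (5), we get $w_v\le\frac54\mathbb E[f_B(v)]+L_v$. By Eq. (4), the expected change of $\Phi$ is at least

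$$\sum_v\pi_v\Big(\frac45(w_v-L_v)-L_v\Big)\ge\frac45W-\frac35W\ge0.\qquad\square$$

**Theorem 1.** *For subset selection with submodularity ratio at least $\gamma$ on a $p$-extendible system,* STATIONARY-GREEDY *makes $n$ stochastic steps, takes $\mathrm{poly}(n,1/\gamma,1/\mu)$ further time, and returns $S\in\mathcal I$ with*

$$\mathbb E[f(S)]\ge\frac{\gamma^2\mu}{6p}\cdot OPT.$$

*Proof.* The potential $\Phi$ equals $F(z)$ after line 2 and equals $f(S)$ at termination. Apply Lemmas 2 and 3. □

**Remark 1.** *The greedy step gives the ratio $\gamma^2/(6p^2)$ on every $p$-extendible system. Exact linear optimization gives $\gamma^2/(6p)$. For one matroid, the constants in [Chen* et al.*, 2018; Fu* et al.*, 2026] are better.*

## 4 Nearly Optimal Guarantees

Algorithm 1 loses a factor $p$ in linear optimization and another in rounding. In this section, we lose it only once.

We follow the round-or-cut approach [Carr *et al.*, 2000] and keep a guess $x\in[0,1]^V$ for $\mathbf 1_{S^*}$. The guess need not be a convex combination of independent sets. We call $x(U)$ the *mass* of $U$. A *separator* is a vector $a\in[-1,1]^V$ with $a\cdot(\mathbf 1_{S^*}-x)\ge1$. Each round seeks either a good solution or a separator that improves the guess.

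The parameters are

$$h=\lceil\log_2n\rceil+1,\quad C=\Big\lceil\frac2\gamma\ln(2h)\Big\rceil,\quad\delta=\frac1{36ph},\quad\sigma=\frac\delta{10h},\quad q=\frac\sigma{120C^2h}.$$

Note that $C\ge3$ and $n<2^h$. Assume for now that we know a number $b$ with

$$\gamma^2q\,OPT/192<b\le\gamma^2q\,OPT/96.\tag{6}$$

Let $\rho(v)=\Pr[f(R(qx)\cup v)>b]$. We call $v$ an *anchor* if $\rho(v)\ge1/5$.

Lemma 4 finds an anchor. Lemma 5 then shows that a solution of low value misses a set whose mass is large compared with its description length. Lemma 6 shows that an independent set can be repaired repeatedly to meet such sets, and that the repairs terminate.

**Lemma 4.** *In polynomial time, and with error probability at most $1/(200n^2)$, one can find an anchor or a separator.*

*Proof.* Estimate every $\rho(v)$ within $1/40$. An item whose estimate is at least $9/40$ is an anchor. If there is none, then $\rho(v)\le1/4$ for all $v$. In that case let $A=R(tqx)$, with $t$ uniform on $[0,1]$, and define

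$$w_v=\mathbb E\big[\mathbf 1\{f(A)\le b\}\cdot\min\{1,f_A(v)/(8b)\}\big].$$

By monotonicity, $\Pr[f(A)\le b]\ge3/4$ and $w_v\le\rho(v)+1/8\le3/8$.

We first bound $w\cdot x$. For $g=\min\{f,9b\}$,

$$9b\ge\mathbb E[g(R(qx))]=q\sum\nolimits_vx_v\,\mathbb E[g_A(v)]\ge8bq\,(w\cdot x).$$

Hence $w\cdot x\le9/(8q)$.

We next bound $w(S^*)$. Suppose $f(T)>9b/\gamma$. Whenever $f(A)\le b$, Eq. (1) gives $\sum_{v\in T}f_A(v)>8b$, so $w(T)\ge3/4$. Consequently,

$$w(T)<3/4\quad\Longrightarrow\quad f(T)\le9b/\gamma\le OPT/2.\tag{7}$$

Let $T$ initially consist of the items of $S^*$ with weight zero. While $w(T)<3/8$, add an item $v\in S^*\setminus T$ maximizing $f_T(v)/w_v$. By Eqs. (1) and (7), such an item exists and its ratio is at least $\gamma\,OPT/(2w(S^*))$. At the end, $3/8\le w(T)<3/4$. Thus

$$\frac{9b}\gamma\ge f(T)\ge\frac38\cdot\frac{\gamma\,OPT}{2w(S^*)},$$

and Eq. (6) gives $w(S^*)\ge2/q$.

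An estimate $\hat w\in[0,1]^V$ with error at most $1/n$ per coordinate therefore satisfies $\hat w\cdot(\mathbf 1_{S^*}-x)\ge7/(8q)-1\ge1$. Hoeffding's inequality supplies all the estimates with polynomially many samples. □

Fix an anchor $v_0$. For $Z\subseteq V$, let $\mathcal G(Z)$ consist of the sets

$$G=\{v: f_B(v)>f_B(u)\}\qquad(B\subseteq V,\ u\in V)$$

such that, for some $j\in\{1,\dots,h\}$,

$$|B\,\triangle\,(Z\cup v_0)|<2C^{j+1}\quad\text{and}\quad x(G)\ge\frac{C^{j-1}}{30q}.\tag{8}$$

We call these sets *tests*. The next proof uses greedy fingerprints, as in the container method [Kleitman and Winston, 1982]. Its geometrically shrinking remainder resembles that of [Alweiss *et al.*, 2021].

**Lemma 5.** *(a) For every $Z$, we have $\sum_{G\in\mathcal G(Z)}e^{-\sigma x(G)}\le he^{-18h}$.*

*(b) Fix a set $N\ni v_0$ with $f(N)\le b/2$, and draw $Z=R(qx)$. With probability at least $1/10$, one can find in polynomial time a test $G\in\mathcal G(Z)$ disjoint from $N$.*

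*Proof.* (a) For each $j$, there are at most $(n+1)^{2C^{j+1}}\le e^{2hC^{j+1}}$ pairs $(B,u)$. Each resulting test has $\sigma x(G)\ge4hC^{j+1}$. Sum over $j$ and use $C^{j+1}\ge9$.

(b) Let $H_h=V$. For $j=h,\dots,1$, perform the following steps with fixed tie-breaking.

Put $A_j=(Z\setminus H_j)\cup v_0$. Starting from $B_0=A_j$, greedily add items of $N$ for $C^{j+1}$ steps, obtaining $B_0\subseteq B_1\subseteq\cdots$. Once $N$ is exhausted the sequence stays constant, so at most $n$ steps need to be computed. Write

$$\theta_i=\max_{u\in N}f_{B_i}(u)=f(B_{i+1})-f(B_i).$$

Choose $i<C^{j+1}$ to minimize $f(B_i)+2C^j\theta_i/\gamma$, and let $\beta_j$ be the minimum. For this $i$, define

$$G_j=\{v:f_{B_i}(v)>\theta_i\},\qquad H_{j-1}=H_j\cap G_j.$$

Each $G_j$ is disjoint from $N$.

We claim that

$$|Z\cap H_j|<C^j\ \text{ for all }0\le j\le h\quad\Longrightarrow\quad f(N)\ge f(Z\cup v_0)/2.\tag{9}$$

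Assume the left side, and define

$$m_j=\max\{f(A_j\cup P):P\subseteq N,\ |P|\le C^{j+1}\},$$

with $A_0=(Z\setminus H_0)\cup v_0$. Since $A_h=\{v_0\}$, we have $m_h\le f(N)$. Since $Z\cap H_0=\emptyset$, we have $m_0\ge f(Z\cup v_0)$.

Consider stage $j$ and its chosen index $i$. The set $A_{j-1}\setminus A_j$ lies in $(Z\cap H_j)\setminus G_j$. It thus has fewer than $C^j$ items, each with gain at most $\theta_i$ at $B_i$. Every item of $N$ also has gain at most $\theta_i$ there. By Eq. (1) and monotonicity, $m_{j-1}\le\beta_j$.

On the other hand, the minimality of $\beta_j$ shows that every greedy step $i'$ gains at least $\frac\gamma{2C^j}(\beta_j-f(B_{i'}))$. After $C^{j+1}$ steps, this gives

$$m_j\ge(1-e^{-\gamma C/2})\beta_j\ge\Big(1-\frac1{2h}\Big)m_{j-1}.$$

Multiplying over $j$ proves Eq. (9).

The construction determines $G_j$ and $H_{j-1}$ without examining $Z\cap H_j$. Conditioned on everything examined so far, the items of $H_{j-1}$ therefore still belong to $Z$ independently with their original probabilities. For $s=C^{j-1}$, it follows that

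$$\Pr\big[|Z\cap H_{j-1}|\ge s\ \text{ and }\ q\,x(G_j)<s/30\big]\le\frac{(s/30)^s}{s!}\le(e/30)^s.$$

These probabilities sum to less than $1/10$. Since $v_0$ is an anchor, with probability at least $1/10$ none of these events occurs and $f(Z\cup v_0)>b$.

In that case, Eq. (9) and $n<C^h$ give a largest $j\in\{1,\dots,h\}$ with $|Z\cap H_{j-1}|\ge C^{j-1}$. For this $j$, we have $|Z\cap H_j|<C^j$ and $x(G_j)\ge C^{j-1}/(30q)$. The chosen set $B_i$ differs from $Z\cup v_0$ in fewer than $C^j+C^{j+1}$ items. Hence $G_j$ satisfies Eq. (8). □

We now describe the repairs. There are levels $0,\dots,h$, and level $\ell$ has a fixed random set $T_\ell$ and a growing region $V_\ell$. A pair $(\ell,v)$ with $v\in T_\ell$ is a *token*. It is *released* once $v\in V_\ell$. All pairs are ordered by decreasing level, and within a level by a fixed order of $V$.

A *scan* starts from $N=\{v_0\}$ and visits, in this order, the released tokens that have not been discarded. It keeps $(\ell,v)$ and adds $v$ to $N$ if $N\cup v\in\mathcal I$. Otherwise it discards the token permanently. Giving priority to endangered items is also the idea behind the matroid contention resolution schemes of Feldman *et al.* [2016].

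Let $N^{\ge\ell}$ consist of $v_0$ and the items of the kept tokens at levels at least $\ell$. Let $U_\ell$ be the union of $\mathrm{bl}(N^{\ge\ell})$ over all scans so far. Let $c_\ell$ be one plus the number of tokens released at levels at least $\ell$. An item other than $v_0$ can enter $N^{\ge\ell}$ only when one of its tokens is newly released. Lemma 1(b) thus gives $|S^*\cap U_\ell|\le pc_\ell$, so

$$x(U_\ell)>2pc_\ell\quad\Longrightarrow\quad-\mathbf 1_{U_\ell}\text{ is a separator}.\tag{10}$$

**Algorithm 2** PRIORITY-GREEDY

**Input**: a guess $x$, an anchor $v_0$ and a target $b$
**Output**: an independent set, a separator, or failure
**Process**:

1. Draw $T_0,\dots,T_h$ as independent copies of $R(\delta x)$. Let $V_0=V$ and $V_1=\dots=V_h=\emptyset$.
2. Repeat lines 3–6 for $100n$ iterations.
3. Perform a scan. If $f(N)>b/2$, return $N$.
4. If $x(U_\ell)>2pc_\ell$ for some $\ell$, return $-\mathbf 1_{U_\ell}$.
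5. Draw a fresh $Z=R(qx)$, and seek a test $G$ disjoint from $N$ by Lemma 5(b).
6. If one is found, assign it to the smallest $\ell\in\{1,\dots,h\}$ with $x(G\cap V_\ell)\le(1-\ell/h)\,x(G)$, and set $V_\ell\leftarrow V_\ell\cup G$. Fail if no such $\ell$ exists.
7. Fail.

The analysis counts possible repair histories, in the manner of Moser and Tardos [2010].

**Lemma 6.** *With probability at least $4/5$,* PRIORITY-GREEDY *returns a separator or an independent set of value greater than $b/2$.*

*Proof.* Say that level $\ell\ge1$ *overflows* when the total mass of its assigned tests exceeds $n2^{-\ell}$. We first show that an overflow has probability at most $1/10$.

Draw the $100n$ sets $Z$ in advance and condition on them. Let $\mathcal G$ be the union of their test families. This family is independent of $T_0,\dots,T_h$, and Lemma 5(a) gives

$$\kappa:=\sum\nolimits_{G\in\mathcal G}e^{-\sigma x(G)}\le100nhe^{-18h}\le\frac1{40h^2}.\tag{11}$$

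In particular, every test has mass at least $1/\sigma>1$.

Suppose the first overflow occurs at level $\ell+1$, whose total assigned mass becomes $m>n2^{-\ell-1}$. Its *history* is the ordered list of tests assigned to levels at least $\ell$, together with their levels, up to and including the overflowing test. Before that last test,

$$\sum\nolimits_{\ell'\ge\ell}x(V_{\ell'})\le2n2^{-\ell}<4m.\tag{12}$$

The same bound holds for the total mass of the earlier tests in the history. Hence all its tests together have mass at most $5m$.

When a test $G$ is assigned to level $\ell+1$, line 6 gives $x(G\cap V_\ell)\ge(1-\ell/h)x(G)$. For $\ell=0$, this holds because $V_0=V$. Just before the assignment, therefore,

$$x\big((G\cap V_\ell)\setminus V_{\ell+1}\big)\ge x(G)/h.$$

These pieces are disjoint, because each is then absorbed into $V_{\ell+1}$. Their union $X$ is determined by the history and satisfies $x(X)\ge m/h$.

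Now fix $\ell$ and any list with these properties. Simulate the levels at least $\ell$ using that list, with a scan at the start and after each test except the last. Lower levels cannot affect these levels, and a scan with no newly released tokens changes nothing. Thus the simulation agrees with the algorithm whenever the list is its actual history.

Let $D$ be the set of items $v$ that, in some simulated scan, are blocked by the set built before position $(\ell,v)$. Then $D\subseteq U_\ell$. Consider two events:

- $E_1$: more than $8\delta m$ tokens are released in the simulation;
- $E_2$: $x(X\setminus D)\ge m/(2h)$ and $T_\ell\cap(X\setminus D)=\emptyset$.

By Eq. (12) and a Chernoff bound, $\Pr[E_1]\le e^{-4\delta m/3}$.

For $E_2$, expose the higher levels first, and then expose $T_\ell$ in scan order. Whether $v\in D$ is determined before its membership in $T_\ell$ is exposed. The product

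$$\prod\nolimits_{v\in X\setminus D}e^{\delta x_v}\mathbf 1\{v\notin T_\ell\}$$

is therefore the final value of a martingale with mean one. Markov's inequality gives $\Pr[E_2]\le e^{-\delta m/(2h)}=e^{-5\sigma m}$. Altogether,

$$\Pr[E_1\cup E_2]\le2\prod\nolimits_{G\text{ in the list}}e^{-\sigma x(G)}.\tag{13}$$

If the list is the actual history, one of the two events must occur. To see this, suppose $E_1$ fails. Line 4 did not return, and $\delta m\ge\delta/\sigma\ge1$. Hence

$$x(D)\le2p(1+8\delta m)\le18p\delta m=\frac m{2h},$$

so $x(X\setminus D)\ge m/(2h)$. Moreover, each $v\in X\cap T_\ell$ belonged to a test disjoint from $N$ at a time when $(\ell,v)$ had already been released and scanned. That token was therefore discarded, which means $v\in D$. Thus $E_2$ occurs.

Summing Eq. (13) over $\ell$ and over all lists, and using Eq. (11), we bound the probability of an overflow by

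$$2h\sum\nolimits_{r\ge1}(h\kappa)^r\le4h^2\kappa\le1/10.$$

Finally, remove the conditioning and suppose that no overflow occurs. Then $V_h$ stays empty because $n2^{-h}<1$, so line 6 never fails. Also, fewer than $n$ tests are found, because their total mass is at most $n$. But by Lemma 5(b), each execution of line 5 finds a test with conditional probability at least $1/10$. The probability of completing $100n$ iterations with fewer than $n$ tests is at most $e^{-4n}<1/10$. Every vector returned in line 4 is a separator by Eq. (10). □

**Theorem 2.** *For subset selection with submodularity ratio at least $\gamma$ on a $p$-extendible system, a randomized algorithm running in $\mathrm{poly}(n,1/\gamma)$ time finds, with probability at least $9/10$, a set $S\in\mathcal I$ with*

$$f(S)\ge\Omega\left(\frac{\gamma^4}{p\log^3n\,(\log\log n)^2}\right)\cdot OPT.$$

*Proof.* Suppose first that $b$ satisfies Eq. (6). Start with $x=0$ and run at most $10n^2$ rounds. In each round, apply Lemma 4, and run Algorithm 2 if it yields an anchor. Stop if an independent set is returned. If a separator $a$ is obtained, replace $x$ by the projection of $x+a/n$ onto $[0,1]^V$.

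As in the perceptron argument, each such update decreases $\|x-\mathbf 1_{S^*}\|_2^2$ by at least $2/n-\|a\|_2^2/n^2\ge1/n$. The initial squared distance is at most $n$, so there are at most $n^2$ updates.

The total error probability from Lemma 4 is at most $1/20$. Barring such errors, Lemma 6 shows that each round produces a separator or a solution with conditional probability at least $4/5$. By a Chernoff bound, the probability of completing all rounds with at most $n^2$ successes is at most $e^{-3n^2}<1/20$. With probability at least $9/10$, we thus obtain an independent set of value greater than

$$\frac b2>\frac{\gamma^2q}{384}\cdot OPT.$$

Here $q=1/(43200\,pC^2h^3)$ and $C=O(\gamma^{-1}\log h)$, which gives the stated ratio.

By Eq. (2), one of $O(\log(n/\gamma))$ geometrically spaced values of $b$ satisfies Eq. (6). We try all of them and return the best independent set found. □

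**Remark 2.** *The factor $1/p$ is necessary, also when $p$ grows with $n$. The following is a simplified form of the construction of [Feldman* et al.*, 2017]. Let $t=\lfloor n^{1/4}\rfloor$, $2\le p\le t$ and $f(S)=|S|$. Choose a uniformly random set $O$ of $pt$ items, and call $S$ independent if*

$$|S\setminus O|+\min\{|S\cap O|,t\}+\frac1p\max\{|S\cap O|-t,0\}\le2t.$$

*Adding an item increases the left side by between $1/p$ and $1$, so the system is $p$-extendible. The set $O$ is independent, and no set of size above $2t^2$ is. A fixed set of size at most $2t^2$ contains more than $t$ items of $O$ with probability at most $2^t/t!$. Except with superpolynomially small probability, a polynomial-query algorithm therefore sees only the constraint $|S|\le2t$, and obtains at most $(2/p)\,OPT$.*

## 5 Applications of the Guarantees

Both theorems need only a lower bound on $\gamma$, valid for all sets. Such bounds are available for two standard tasks.

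In sparse regression, $f(S)$ is the squared multiple correlation between a target and the variables in $S$. Das and Kempe [2011] showed that $\gamma\ge\lambda_{\min}$, the smallest eigenvalue of the correlation matrix of the variables. Theorem 1 gives the ratio $\lambda_{\min}^2/(6p^2)$ on every $p$-extendible system. For $b$-matchings and intersections of two matroids, we have $p=2$ and linear optimization is exact, so the ratio is $\lambda_{\min}^2/12$. These bounds also hold on instances with $\alpha=0$.

In Bayesian A-optimal design, $f(S)$ is the reduction in total posterior variance. Suppose that the observations have unit norm and the prior is isotropic, and let $r$ be the ratio of prior variance to noise variance. Then $\gamma\ge1/(1+r)$ [Harshaw *et al.*, 2019], so Theorem 1 gives $\mu/(6p(1+r)^2)$. This bound is independent of the observation matrix. The bound on $\alpha$ in [Qian *et al.*, 2018] deteriorates with the largest singular value of that matrix.

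## 6 Conclusion

The submodularity ratio alone gives a constant approximation guarantee on every $p$-extendible system. For fixed $\gamma$, it also gives the optimal ratio $1/p$ up to polylogarithmic factors in $n$. We have not removed those factors, so the best guarantee independent of $n$ lies between order $1/p^2$ and order $1/p$. We make no claim that the dependence on $\gamma$ is optimal. Both algorithms rely on extendibility through Lemma 1, and they do not cover general $p$-systems.

## References

[Alweiss *et al.*, 2021] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[Blum and Mansour, 2007] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

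[Carr *et al.*, 2000] R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[Chekuri *et al.*, 2010] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[Chen *et al.*, 2018] L. Chen, M. Feldman, and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? In *ICML*, 2018.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[Feldman *et al.*, 2016] M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. In *SODA*, 2016.

[Feldman *et al.*, 2017] M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

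[Fu *et al.*, 2026] S. Fu, Y. Qiao, D. Tao, Z. Wan, and Q. Zhang. Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids. *arXiv:2609.24569*, 2026.

[Gatmiry and Gomez-Rodriguez, 2018] K. Gatmiry and M. Gomez-Rodriguez. Non-submodular function maximization subject to a matroid constraint, with applications. *arXiv:1811.07863*, 2018.

[Harshaw *et al.*, 2019] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

[Kleitman and Winston, 1982] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2), 1982.

[Mestre, 2006] J. Mestre. Greedy in approximation algorithms. In *ESA*, 2006.

[Moser and Tardos, 2010] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

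[Qian *et al.*, 2018] C. Qian, Y. Yu, and K. Tang. Approximation guarantees of stochastic greedy algorithms for subset selection. In *IJCAI*, 2018.

[Thiery and Ward, 2022] T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. In *COLT*, 2022.

[Ward and Feldman, 2026] J. Ward and M. Feldman. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. *arXiv:2609.05008*, 2026.

[Zhang *et al.*, 2026] Q. Zhang, S. Fu, S. Chen, C. Qian, and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? *arXiv:2610.26967*, 2026.
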